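# Charge distribution exponents of an interacting random matrix quantum impurity at weak hybridization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-interacting level weakly hybridized with a random matrix bath has a bimodal charge distribution, for which Debertolis and Florens found a $(-3/2)$ power law. We determine what becomes of this exponent under a contact interaction $U$. We treat spinless fermions at zero temperature and fixed chemical potential, with the level at the particle-hole symmetric point. For a fixed number $N$ of bath orbitals and hybridization $V\to0$, we prove that fractional charges $n$ have weight proportional to $V[n(1-n)]^{-3/2}$ for every repulsive $U$. For every attractive $U$ and $N\ge3$, the weight is instead proportional to $V^{4+\beta}[n(1-n)]^{-3-\beta/2}$. The exponent is then $-7/2$ in the orthogonal class ($\beta=1$) and $-4$ in the unitary class ($\beta=2$). We also find the limiting shape of the two peaks for Gaussian baths with $N\to\infty$, when $V$ is at most of the order of the level spacing and $U\neq0$ is fixed above an attractive threshold. The tail exponent of this limit law varies continuously with $U$, and approaches $-3/2$ only for $U\to+\infty$.

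## I. Introduction

The charge of a small quantum dot coupled to a chaotic reservoir fluctuates from sample to sample. Debertolis and Florens [1] studied these fluctuations for a single level hybridized with a bath from the Gaussian Orthogonal Ensemble (GOE). At weak hybridization, they found that the distribution of the charge $n_d$ has peaks near $0$ and $1$, joined by the power law $[n_d(1-n_d)]^{-3/2}$. Their model contains no interaction. It was motivated, however, by simulations of a disordered *interacting* resonant level, which also show a bimodal charge [2]. This raises the question of whether the exponent $-3/2$ survives the interaction.

Much is known about the ingredients of this problem. The clean interacting resonant level has been solved by several methods (see Ref. [3]). A change of its charge alters the potential seen by the bath, so that tunneling is subject to the Fermi-edge singularity of Mahan, Nozières and De Dominicis [4–6]. For a random matrix bath, Aleiner and Matveev [7] obtained the joint law of the levels before and after such a change. Hentschel, Ullmo and Baranger [8] used this law to study the fluctuations of many-body overlaps. These overlaps obey product formulas [9], which Gebert [10] expressed through the spectral shift function. We use all these ideas. To our knowledge, the power laws of the charge distribution have not been derived for the interacting model.

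In this work we derive them at weak hybridization, without expanding in the interaction. The least expected result concerns attractive interactions. An operator inequality, valid for every bath, shows that the impurity can then carry a fractional charge only if a bath orbital at the Fermi level almost vanishes at the contact. The cost of this accident depends on time-reversal symmetry, and so does the resulting exponent.

## II. Summary of results

We consider the Hamiltonian
$$
\hat H=V(d^\dagger c_1+c_1^\dagger d)+U\left(d^\dagger d-\tfrac12\right)\left(c_1^\dagger c_1-\tfrac12\right)+\sum_{i,j=1}^NG_{ij}c_i^\dagger c_j ,\tag{1}
$$
with $V>0$. For $U=0$, this is the model of Ref. [1] with impurity energy $\epsilon_d=0$. As in that work, $n_d=\langle d^\dagger d\rangle$ is evaluated in the ground state over all electron numbers. In case of degeneracy, we select a ground state of definite electron number with the smallest $n_d$.

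The matrix $G$ is real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$). In Theorems 1 and 2, it may have any continuous, strictly positive density $p(G)\le Ce^{-c\,\mathrm{Tr}\,G^2}$. This includes the GOE and its unitary analogue, the GUE. We denote by $\mathcal I$ a compact interval in $(0,1)$.

**Theorem 1 (repulsive interaction).** *Fix $U>0$ and $N\ge1$. There is a constant $0<C_+<\infty$ such that, for every $\mathcal I$,*
$$
\lim_{V\to0}\frac{\mathbb P(n_d\in\mathcal I)}{V}=C_+\int_{\mathcal I}\frac{dn}{[n(1-n)]^{3/2}} .\tag{2}
$$

**Theorem 2 (attractive interaction).** *Fix $U<0$ and $N\ge3$. There is a constant $0<C_-<\infty$ such that, for every $\mathcal I$,*
$$
\lim_{V\to0}\frac{\mathbb P(n_d\in\mathcal I)}{V^{4+\beta}}=C_-\int_{\mathcal I}\frac{dn}{[n(1-n)]^{3+\beta/2}} .\tag{3}
$$

These results describe the rare samples between the peaks. The next one describes the peaks themselves for a large bath. We take $p(G)\propto e^{-\beta N\mathrm{Tr}\,G^2/4}$, so that the band is $[-2,2]$ and the level spacing is of order $1/N$. The weak coupling regime of Ref. [1] then reads $V=O(1/N)$. Define
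$$
\xi_0=\frac2\pi\arctan\frac U2,\qquad \alpha=(1-\xi_0)^2 .\tag{4}
$$
The condition $\alpha<2$ is equivalent to $U>U_c=-2\tan[\pi(\sqrt2-1)/2]\simeq-1.52$.

**Theorem 3 (large Gaussian bath).** *Fix $U>U_c$ with $U\ne0$, and let $N\to\infty$ with $0<V=O(1/N)$. There is a constant $0<C_U<\infty$, depending only on $U$ and $\beta$, such that*
$$
\frac{\min(n_d,1-n_d)}{C_UV^2N^{1-\alpha/2}}\longrightarrow|Z|^{\alpha-2}\tag{5}
$$
*in distribution, where $Z$ is a standard Gaussian variable.*

The limit has a density proportional to
$$
x^{-\tau}\exp\left(-\tfrac12x^{-2/(2-\alpha)}\right),\qquad \tau=1+\frac1{2-\alpha}.\tag{6}
$$
Thus $3/2<\tau<2$ for repulsion, and $\tau>2$ for attraction. As $U\to+\infty$, Eq. (6) becomes $x^{-3/2}e^{-1/(2x)}$, which is the edge form of the two-site surmise of Ref. [1].

Section III sets up spectral variables. Sections IV, V and VI prove the three theorems in turn. Two large $N$ estimates are derived in the Appendix.

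## III. Spectral description of the interacting model

Writing states as $\psi_0+d^\dagger\psi_1$, with $\psi_0,\psi_1$ in the Fock space of the bath, we have
$$
\hat H=\begin{pmatrix}K_0&Vc_1^\dagger\\ Vc_1&K_1\end{pmatrix},\qquad K_{0,1}=c^\dagger h_{0,1}c\pm\frac U4,\qquad h_{0,1}=G\mp\frac U2|1\rangle\langle1| .
$$
Let $a_1<\dots<a_N$ and $b_1<\dots<b_N$ be the eigenvalues of $h_0$ and $h_1$. Let $\phi_j,\phi_j'$ be the eigenvectors, with components $\sqrt{r_j}$ and $\sqrt{r_j'}$ on site $1$. Almost surely the eigenvalues are nonzero and interlace strictly, and $b_j-a_j$ has the sign of $U$. We set $\ell_j=|b_j-a_j|$, so that $\sum_j\ell_j=|U|$.

The spectral shift function $\xi$ equals $\mathrm{sgn}\,U$ on each interval between $a_j$ and $b_j$, and vanishes elsewhere. With $\nu=\sum_jr_j\delta_{a_j}$, the determinant formula for a rank-one perturbation gives
$$
1+U\int\frac{d\nu(y)}{y-z}=\prod_j\frac{b_j-z}{a_j-z}=\exp\int\frac{\xi(y)\,dy}{y-z}.\tag{7}
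$$
Taking residues yields
$$
|U|r_i=\frac{\prod_j|a_i-b_j|}{\prod_{j\ne i}|a_i-a_j|}.\tag{8}
$$
The same formula with $a$ and $b$ exchanged gives $|U|r_i'$. Hence the lists $(a,b)$ determine the model up to a change of bath basis. Conversely, any strictly interlacing lists define such a model, with $U=\int\xi$.

Let $\Omega_0,\Omega_1$ be the lowest eigenvalues of $K_0,K_1$. The detuning between the two charge states is
$$
D=\Omega_1-\Omega_0=\int_{-\infty}^0\xi-\frac U2=-\frac12\int\xi(y)\,\mathrm{sgn}(y)\,dy .\tag{9}
$$

*Tunneling amplitudes.* Let $|I\rangle_0$ and $|J\rangle_1$ be the Slater determinants of the orbitals $(\phi_i)_{i\in I}$ and $(\phi'_j)_{j\in J}$. When $I$ has one more element than $J$, the amplitude $M(I,J)={}_0\langle I|c_1^\dagger|J\rangle_1$ is a determinant. Its first column is $\sqrt{r_i}$, and its other entries are
$$
\langle\phi_i|\phi'_j\rangle=\frac{U\sqrt{r_ir_j'}}{b_j-a_i}.\tag{10}
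$$
Write $\Pi(X,Y)=\prod_{x\in X,y\in Y}|x-y|$, and let $\Delta$ be the absolute Vandermonde determinant. Cauchy's formula gives $|\det[1,(b_j-a_i)^{-1}]|=\Delta(a_I)\Delta(b_J)/\Pi(a_I,b_J)$. Inserting Eq. (8), we obtain a product formula of the type found in Ref. [9]:
$$
|U|\,|M(I,J)|^2=\frac{\Pi(a_I,b_{J^c})\,\Pi(a_{I^c},b_J)}{\Pi(a_I,a_{I^c})\,\Pi(b_J,b_{J^c})}.\tag{11}
$$
We call $A_k$ and $B_k$ the states filling the lowest $k$ orbitals of $h_0$ and $h_1$, and set $M_k=|\langle A_k|c_1^\dagger|B_{k-1}\rangle|>0$.

*Joint distribution.* We follow Ref. [7]. Lebesgue measure on $h_0$ induces the weight $\Delta(a)^\beta\prod_jr_j^{\beta/2-1}\delta(1-\sum_jr_j)$. By Eq. (8), $\prod_j|U|r_j=\Pi(a,b)/\Delta(a)^2$ and $\partial r_i/\partial b_j=r_i/(b_j-a_i)$. The Jacobian from $b$ to $r$ is therefore proportional to $\Delta(b)/\Delta(a)$. On the hyperplane $\sum_j\ell_j=|U|$, the density of $(a,b)$ is proportional to
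$$
\bar p(a,b)\,\Delta(a)\Delta(b)\,\Pi(a,b)^{\beta/2-1}.
$$
Here $\bar p$ is the average of $p$ over basis changes fixing site $1$. It is positive and continuous in $(a,r)$.

Merge the levels into a list $y_1<\dots<y_{2N}$, with gaps $s_m=y_{m+1}-y_m$. The density takes the form
$$
F(y)\prod_{m=1}^{2N-1}s_m^{\beta/2-1},\qquad F(y)\le Ce^{-c|y|^2},\tag{12}
$$
where $F$ is continuous and positive wherever at most one gap vanishes. For $\beta=2$ the bound is immediate. For $\beta=1$, each factor $(y_j-y_i)^{-1/2}$ with $j-i\ge3$ is absorbed by its own Vandermonde factor $y_{j-1}-y_i$.

*A variational bound.* Suppose $0<n_d<1$, and write the ground state as $\sqrt{1-n_d}\,\psi_0+\sqrt{n_d}\,d^\dagger\psi_1$ with unit vectors $\psi_i$. Let $x_i=\langle\psi_i|K_i-\Omega_i|\psi_i\rangle\ge0$ and $n_<=\min(n_d,1-n_d)$. The ground energy is
$$
(1-n_d)(\Omega_0+x_0)+n_d(\Omega_1+x_1)+2V\sqrt{n_d(1-n_d)}\,\mathrm{Re}\langle\psi_0|c_1^\dagger|\psi_1\rangle .
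$$
It cannot exceed $\min(\Omega_0,\Omega_1)$, so that
$$
n_<\,(|D|+x_0+x_1)\le V\,|\langle\psi_0|c_1^\dagger|\psi_1\rangle| .\tag{13}
$$

## IV. Charge distribution for repulsive interaction

Let $U>0$. By Eq. (13), the event $n_d\in\mathcal I$ confines $x=D/V$ to a bounded interval. For small $V$, this excludes samples whose levels all have the same sign, since these have $|D|=U/2$. Two cases remain.

*(i) The Fermi level lies in $(a_k,b_k)$.* Here $D=\sum_{j<k}\ell_j-a_k-U/2$, so we can use the gaps and $x$ as coordinates, with $dD=V\,dx$. Fix the gaps. Apart from a null set, only those for which $a_k<0<b_k$ at $D=0$ contribute as $V\to0$.

The states $A_k$ and $d^\dagger B_{k-1}$ are then separated from all others by an energy bounded below. In units of $V$, degenerate perturbation theory gives the limiting matrix
$$
\begin{pmatrix}0&M_k\\M_k&x\end{pmatrix}.
$$
The charge $n$ of its ground state obeys
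$$
x=M_k\frac{1-2n}{\sqrt{n(1-n)}},\qquad\left|\frac{dx}{dn}\right|=\frac{M_k}{2[n(1-n)]^{3/2}} .\tag{14}
$$
Equation (12) supplies an integrable bound in the gaps. By dominated convergence, these samples contribute the right side of Eq. (2), with
$$
C_+=\frac12\sum_{k=1}^N\mathbb E\left[\delta(D)\,M_k\,\mathbf 1_{a_k<0<b_k}\right].
$$
This is finite because $M_k\le1$. It is positive because almost every choice of gaps places the median of $\xi$ inside some interval $(a_k,b_k)$.

*(ii) The Fermi level lies in $(b_k,a_{k+1})$.* The lengths $\ell_j$ below and above the Fermi level now sum to $U/2+D$ and $U/2-D$. We use as coordinates $x$, the level $b_k$, the gaps $a_{j+1}-b_j$, and the lengths divided by their sum on each side. Both sums stay close to $U/2$, so Eq. (12) again supplies an integrable bound.

The two low states are $A_k$ and $d^\dagger B_k$, which have different electron numbers. The ground state is therefore close to one of them, and $n_<\to0$. These samples contribute $o(V)$, which completes the proof of Theorem 1.

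## V. Charge distribution for attractive interaction

For $U<0$, filling the impurity lowers every bath level. The bath never gives up an electron in response, so the resonance of case (i) is unavailable. The following inequality makes this quantitative.

**Lemma 1.** *Let $U<0$. For any matrix $G$ and any unit vectors $\psi_0,\psi_1$, with excitation energies $x_0,x_1$ as above,*
$$
|\langle\psi_0|c_1^\dagger|\psi_1\rangle|^2\le\frac{x_0+x_1}{|U|}.\tag{15}
$$

*Proof.* Let $X=\max(h_0,0)$ and $Y=\max(-h_1,0)$. Then
$$
X+Y\ge h_0-h_1=|U|\,|1\rangle\langle1| .
$$
In particular, $|1\rangle=(X+Y)w$ for some vector $w$. The number $\gamma=\langle w|X+Y|w\rangle=\langle w|1\rangle$ satisfies $\gamma\ge|U|\gamma^2$, so that $\gamma\le1/|U|$.

Let $c^\dagger(f)$ create the orbital $f$, and split $c_1^\dagger=c^\dagger(Xw)+c^\dagger(Yw)$. The one-body inequality $|Xw\rangle\langle Xw|\le\langle w|X|w\rangle X$, and its analogue for holes, give
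$$
c^\dagger(Xw)\,c(Xw)\le\langle w|X|w\rangle(K_0-\Omega_0),\qquad c(Yw)\,c^\dagger(Yw)\le\langle w|Y|w\rangle(K_1-\Omega_1).
$$
Therefore
$$
|\langle\psi_0|c_1^\dagger|\psi_1\rangle|\le\sqrt{\langle w|X|w\rangle x_0}+\sqrt{\langle w|Y|w\rangle x_1}\le\sqrt{\gamma(x_0+x_1)} .\qquad\square
$$

*The contributing samples.* Equations (13) and (15) imply
$$
|D|+x_0+x_1\le\frac{V^2}{|U|\,n_<^2}.\tag{16}
$$
Suppose that $n_d\in\mathcal I$ and that the ground state has $k$ electrons, so that $1\le k\le N$. Every Slater component of $\psi_0$ occupies an orbital of index at least $k$, whence $x_0\ge a_k$. Every component of $\psi_1$ leaves empty an orbital of index at most $k$, whence $x_1\ge-b_k$. We conclude that
$$
-CV^2\le b_k<a_k\le CV^2,\qquad|D|\le CV^2,\tag{17}
$$
where $C$ depends only on $U$ and $\mathcal I$.

Let $L_-=\sum_{j<k}\ell_j$ and $L_+=\sum_{j>k}\ell_j$. Equations (9) and (17) show that $L_+-L_-=O(V^2)$ and $L_++L_-=|U|+O(V^2)$. For small $V$, this requires $2\le k\le N-1$. We introduce scaled variables
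$$
a_k=V^2e,\qquad\ell_k=V^2l,\qquad L_+-L_-=2V^2t ,
$$
which lie in a fixed bounded set on the event considered.

The remaining coordinates, denoted $\theta$, are the normalized lengths $\ell_j/L_\pm$ on each side and the $N-1$ gaps $b_{j+1}-a_j$. By Eq. (12), the probability measure becomes
$$
V^{4+\beta}\,l^{\beta/2-1}\,[W_k(\theta)+o(1)]\,de\,dl\,dt\,d\theta,\tag{18}
$$
with $W_k>0$. Since $L_\pm\to|U|/2$ uniformly, the bracket is bounded by an integrable function of $\theta$. It is therefore enough to find the ground state as $V\to0$ at fixed $(e,l,t,\theta)$.

*The effective Hamiltonian.* Write $\hat H=H_0+VT$, with $T=d^\dagger c_1+c_1^\dagger d$. The levels with $j\ne k$ have nonzero limits. Exactly four eigenstates of $H_0$ thus lie within $O(V^2)$ of its ground energy $\Omega$:
$$
A_{k-1},\qquad A_k,\qquad d^\dagger B_{k-1},\qquad d^\dagger B_k .
$$
Their energies relative to the first, in units of $V^2$, are $0$, $e$, $t+l/2$ and $t+e-l/2$. All other states remain separated by a gap. If $P$ projects on the four states and $Q=1-P$, the Schur complement gives the effective Hamiltonian
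$$
PH_0P+VPTP-V^2PTQ(H_0-\Omega)^{-1}QTP+O(V^3).\tag{19}
$$

The second term connects only $A_k$ and $d^\dagger B_{k-1}$. In Eq. (11) for $M_k$, the only vanishing factor is $\ell_k$. Hence $M_k^2/\ell_k$ has a limit $\kappa=\kappa_k(\theta)>0$, and $M_k/V\to v=\sqrt{\kappa l}$.

The third term conserves both the impurity charge and the total electron number, so it is diagonal. By Eq. (8), $r_k\to0$. In the eigenbasis of $h_0$, both $H_0$ and $T$ thus converge to operators that do not involve orbital $k$. The limiting second-order shifts are consequently independent of the occupation of that orbital.

After subtracting a constant and dividing by $V^2$, Eq. (19) converges to
$$
(0)\ \oplus\ \begin{pmatrix}e&v\\v&\epsilon\end{pmatrix}\ \oplus\ (\epsilon+e-l).\tag{20}
$$
The blocks have $k-1$, $k$ and $k+1$ electrons. Here $\epsilon$ differs from $t+l/2$ by a function of $\theta$ alone, so we may integrate over $\epsilon$ in place of $t$.

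*Integration.* Set $q=n(1-n)$. The lower state of the middle block has charge $n$ when $\epsilon-e=v(1-2n)/\sqrt q$. Its energy is then
$$
e-v\sqrt{\frac n{1-n}}=\epsilon-v\sqrt{\frac{1-n}n}.
$$
It lies below both other blocks precisely when
$$
l-v\sqrt{\frac{1-n}n}<e<v\sqrt{\frac n{1-n}} .
$$
This interval has length $v/\sqrt q-l$, and is nonempty for $l<\kappa/q$. Ties between blocks occur on a null set, as do the endpoints of $\mathcal I$. Using $|d\epsilon/dn|=v/(2q^{3/2})$, we find that the charge $n$ has weight
$$
\int_0^{\kappa/q}l^{\beta/2-1}\,\frac{\sqrt{\kappa l}}{2q^{3/2}}\left(\sqrt{\frac{\kappa l}q}-l\right)dl=\frac{\kappa^{2+\beta/2}}{(\beta+2)(\beta+3)}\;q^{-3-\beta/2}.
$$
Dominated convergence in Eq. (18) now gives Eq. (3), with
$$
C_-=\frac1{(\beta+2)(\beta+3)}\sum_{k=2}^{N-1}\int\kappa_k(\theta)^{2+\beta/2}\,W_k(\theta)\,d\theta .
$$
This constant is positive for $N\ge3$. It is finite because Lemma 1, applied to $A_k$ and $B_{k-1}$ when $b_k<0<a_k$, gives $\kappa_k\le1/|U|$. Theorem 2 is proved.

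## VI. Large N solution

For a large bath, the typical detuning is of order $N^{-1/2}$, far above the level spacing. Many excited states then contribute to the charge. Let $A$ be the ground state of $K_0$. Let $\varrho$ be the spectral measure of $K_1-\Omega_1$ in the vector $c_1A$, and set $S(t)=\varrho([0,t])\le1$.

**Lemma 2.** *Take the Gaussian bath of Theorem 3, and fix $U\ne0$.*

*(a) There are a constant $c_U>0$ and events $\mathcal G_N$ of probability tending to one with the following property. Along any sequence of samples in $\mathcal G_N$, and for any $t_N\to0$ with $\liminf\sqrt N\,t_N>0$, one has $S(t_N)/t_N^\alpha\to c_U$.*

*(b) The variable $\sqrt N D$ converges in distribution to $\sigma_DZ$, for some $\sigma_D>0$.*

The exponent in (a) is that of Nozières and De Dominicis [5]. We need it for a discrete random bath at energies that shrink with $N$, and prove it in that form in the Appendix. We also use the estimate of Ref. [11]: for GOE or GUE in our normalization, and any deterministic matrix $B$ of the same symmetry,
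$$
\mathbb P\left(\|(G+B)^{-1}\|\ge KN\right)\le C/K,\qquad K\ge1 .
$$

The particle-hole transformation sends $(G,D,n_d)$ to $(-G^T,-D,1-n_d)$, so it suffices to treat $D>0$. We restrict to samples in $\mathcal G_N$ with
$$
K^{-1}\le\sqrt ND\le K,\qquad g=\min_j|a_j|\ge(KN)^{-1}.
$$
The probability of the discarded samples with $D>0$ vanishes as $N\to\infty$ and then $K\to\infty$.

Write any ground state, of energy $E\le\Omega_0$, as $\psi_0+d^\dagger\psi_1$, now normalized by $\|\psi_0\|=1$. The eigenvalue equations are
$$
\psi_1=-V(K_1-E)^{-1}c_1\psi_0,\qquad(K_0-E)\psi_0=-Vc_1^\dagger\psi_1 .
$$
Since $K_1-E\ge D$, we have $\|\psi_1\|\le V/D\to0$ and $\|(K_0-E)\psi_0\|\le V^2/D$. It follows that $\Omega_0-E\le V^2/D=o(D)$. As $g$ is the gap of $K_0$, it also follows that $\|\psi_0-A\|\le2V^2/(Dg)$ for a suitable phase. Thus
$$
\frac{\|\psi_1\|}V=[1+o(1)]\sqrt\chi+O\left(\frac{V^2}{D^2g}\right),\qquad\chi=\int\frac{d\varrho(t)}{(t+D)^2}.\tag{21}
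$$
The error term is $O(1)$ because $V=O(1/N)$.

Lemma 2(a) implies $S(t)\le Ct^\alpha$ for all $t\ge D$, uniformly on our samples for large $N$. Indeed, since $S\le1$, a sequence along which $S(t)/t^\alpha$ diverges would have $t\to0$, contradicting the lemma. For $\alpha<2$, monotonicity of $S$ and dominated convergence then give
$$
\chi=\frac2{D^2}\int_0^\infty\frac{S(sD)\,ds}{(1+s)^3}=[c_U\Gamma(1+\alpha)\Gamma(2-\alpha)+o(1)]\,D^{\alpha-2}.
$$
This diverges with $N$, so the error in Eq. (21) is negligible. Hence
$$
n_d=\frac{\|\psi_1\|^2}{1+\|\psi_1\|^2}=[1+o(1)]V^2\chi .
$$
Lemma 2(b) now proves Theorem 3, with $C_U=c_U\Gamma(1+\alpha)\Gamma(2-\alpha)\sigma_D^{\alpha-2}$.

## VII. Conclusion

For a fixed bath and vanishing hybridization, the $(-3/2)$ law of Ref. [1] survives any repulsion. Any attraction replaces it, when $N\ge3$, by the exponent $-(3+\beta/2)$. Breaking time-reversal symmetry then lowers the probability of a fractional charge from order $V^5$ to order $V^6$.

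The attractive law relies on the exchange of electrons at fixed chemical potential. If the electron number is fixed at some $k$ with $1\le k\le N$, the argument of case (i) in Sec. IV applies within that sector, and gives $-3/2$ for either sign of $U$.

For a large Gaussian bath at weak coupling, with $U>U_c$ and $U\neq0$, the shape of the peaks measures the Fermi-edge exponent. We have not established the crossover between this regime and the rare resonances of Theorems 1 and 2, whose limits are taken at fixed $N$. The large $N$ problem for $U\le U_c$, or for stronger hybridization, is also left open.

## Appendix: Derivation of the large N estimates

We compare the bath with the smaller bath formed by its levels near the Fermi energy. For a constant spectral shift, this comparison is a scaling relation that fixes the power law. The local semicircle law then transfers the result to the random bath.

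### 1. Removing distant levels

Fix $\omega>0$. Call $j$ an inner index if the interval between $a_j$ and $b_j$ meets $[-\omega,\omega]$, and an outer index otherwise. Split $\xi=\xi_{\rm in}+\xi_{\rm out}$ accordingly. The inner levels define a model of their own, with interaction $\int\xi_{\rm in}$. Set
$$
\Phi_\pm(x)=\int_{\pm y>0}\frac{\xi_{\rm out}(y)\,dy}{|y-x|},\qquad\Phi=\Phi_++\Phi_- .
$$

Let $I=\{j:a_j<0\}$ and $J_0=\{j:b_j<0\}$. The measure $\varrho$ places the weight $|M(I,J)|^2$ at the energy $\mathcal E(J)=\sum_{j\in J\triangle J_0}|b_j|$. If $J\triangle J_0$ contains only inner indices, we claim that
$$
|M|^2=R\,|M_{\rm in}|^2\exp\Big(-\sum_{j\in J\triangle J_0}\mathrm{sgn}(b_j)[\Phi(b_j)-\Phi(0)]\Big),\tag{A1}
$$
where $M_{\rm in}$ is the corresponding amplitude of the inner model and
$$
R=\frac{\int\xi_{\rm in}}{\int\xi}\exp\left(\Phi(0)-\iint_{x<0<y}\frac{\xi(x)\xi(y)-\xi_{\rm in}(x)\xi_{\rm in}(y)}{(y-x)^2}\,dx\,dy\right).\tag{A2}
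$$

To see this, sort the factors of Eq. (11). Those with two inner indices give $|\int\xi_{\rm in}|\,|M_{\rm in}|^2$. Those with two outer indices give the $\xi_{\rm out}\xi_{\rm out}$ part of the double integral, by direct integration as in Ref. [10]. The mixed factors attached to an inner level are as follows.

| Level | Occupied | Empty |
|---|---|---|
| $a_j$ | $e^{\Phi_+(a_j)}$ | $e^{-\Phi_-(a_j)}$ |
| $b_j$ | $e^{-\Phi_+(b_j)}$ | $e^{\Phi_-(b_j)}$ |

Since $|I|=|J|+1$, the values of these factors at zero multiply to $e^{\Phi(0)}$. Define $\varphi=\Phi_+-\Phi_+(0)$ on $x<0$ and $\varphi=\Phi_-(0)-\Phi_-$ on $x>0$. What remains is the exponential in Eq. (A1), multiplied by
$$
\exp\sum_{j\ \rm inner}[\varphi(a_j)-\varphi(b_j)]=\exp\left(-\int\xi_{\rm in}\varphi'\right).
$$
This supplies the mixed part of the double integral, and proves the claim.

For $|x|<\omega$ we have $|\Phi'(x)|\le2/(\omega-|x|)$. Summing Eq. (A1) over $\mathcal E(J)\le t$ therefore gives
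$$
S(t)=R\,S_{\rm in}(t)\,e^{O(t/\omega)},\qquad t\le\omega/2,\tag{A3}
$$
with an absolute constant in the exponent.

### 2. Constant spectral shift

Consider finite models whose spectral shifts have uniformly bounded supports and converge weakly to $\xi_*=\xi_0\mathbf 1_{[-1,1]}$. Their interactions tend to $2\xi_0$. By Eq. (7), their measures $\nu$ converge to the measure $\nu_*$ defined by
$$
1+2\xi_0\int\frac{d\nu_*(y)}{y-z}=\left(\frac{z-1}{z+1}\right)^{\xi_0}.
$$
It is supported on $[-1,1]$, charges both half-lines, and has no atoms because $|\xi_0|<1$. The same holds for the limit $\nu'_*$ of $\sum_jr_j'\delta_{b_j}$, obtained by changing the sign of $\xi_0$.

The measures $\varrho$ converge as well. To prove this, write
$$
K_1-\Omega_1=K_0-\Omega_0+Uc_1^\dagger c_1-\int_{-\infty}^0\xi ,
$$
and expand $\int e^{-ist}d\varrho(t)$ in a Dyson series in $Uc_1^\dagger c_1$. The term of order $m$ is bounded by $|Us|^m/m!$. By Wick's theorem, it is a time integral of a polynomial in the propagators $\int_{\pm y>0}e^{-is'y}d\nu(y)$. These converge because $\nu_*$ has no atom at zero. Lévy's theorem gives a weak limit $\varrho_*$, of mass $\nu_*([-1,0])>0$, which does not depend on the approximating sequence. Let $S_*$ be its distribution function.

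Now approximate $\xi_*$ by equally spaced intervals of equal length, with spacing tending to zero, and fix $\omega<1$. The inner spectral shift also converges to $\xi_*$ once energies are divided by $\omega$. Moreover,
$$
\iint_{[0,1]^2\setminus[0,\omega]^2}\frac{dx\,dy}{(x+y)^2}=\ln\frac1\omega,
$$
so Eq. (A2) gives $R\to\omega^{1-2\xi_0+\xi_0^2}=\omega^\alpha$. Equation (A3) becomes
$$
S_*(t)=\omega^\alpha S_*(t/\omega)e^{O(t/\omega)},\qquad t<\omega/2 .
$$
This holds first at continuity points, and then everywhere by right continuity. Taking $\omega=t/s$ shows that $t^{-\alpha}S_*(t)=s^{-\alpha}S_*(s)e^{O(s)}$ for $0<t<s<1/2$. Consequently
$$
S_*(s)=c_*s^\alpha e^{O(s)},\qquad 0<s<1/2,\tag{A4}
$$
for some finite $c_*\ge0$.

It remains to exclude $c_*=0$. In any finite model, the total weight of the sets $J$ with $j\in J\triangle J_0$ is at most
$$
2r_j'\,(1+U^2/b_j^2).\tag{A5}
$$
Indeed, this weight is $\|c(\phi'_j)c_1A\|^2$ if $b_j>0$, and $\|c^\dagger(\phi'_j)c_1A\|^2$ if $b_j<0$. Anticommuting $c_1$ to the left produces a term of norm at most $\sqrt{r'_j}$. The other term has squared norm at most $\sum_{i:\,a_ib_j<0}|\langle\phi_i|\phi_j'\rangle|^2$, which is bounded by $U^2r'_j/b_j^2$ through Eq. (10).

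Apply Eq. (A5) to the rescaled inner model. Since $\nu'_*$ has no atoms at $\pm1$, there are $L<\infty$ and $\varepsilon>0$, independent of $\omega$, with the following property. In the limit, at least half of the weight lies on states with energy at most $L$ and with no excitation outside $[-1+\varepsilon,1-\varepsilon]$. For these states, the exponential in Eq. (A1) is at least $e^{-2L/\varepsilon}$. Thus $S_*(L\omega)\ge c\,\omega^\alpha$, and $c_*>0$.

### 3. Transfer to the random bath

Let $m_N(z)=\langle1|(G-z)^{-1}|1\rangle$, and let $m(z)$ be the Stieltjes transform of the semicircle law. Set $\delta=1/100$. By Ref. [12], the following statements hold on events $\mathcal G_N$ of probability tending to one:

- The norm of $G$ is at most $3$.
- The empirical distribution function of its eigenvalues is uniformly within $N^{-1+\delta}$ of that of the semicircle.
- For $|E|\le5$ and $N^{-3/4}\le\eta\le1$,
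$$
|m_N(E+i\eta)-m(E+i\eta)|\le N^\delta(N\eta)^{-1/2}.\tag{A6}
$$

We remove from $\mathcal G_N$ the null set where a level vanishes or the interlacing is not strict. The determinant formula gives
$$
\int\frac{\xi(y)\,dy}{y-z}=\ln\frac{1+Um_N(z)/2}{1-Um_N(z)/2}.\tag{A7}
$$
On $\mathcal G_N$, the function $\xi$ therefore converges weakly to the function $\bar\xi$ obtained by replacing $m_N$ with $m$. On $(-2,2)$, $\bar\xi$ is analytic and satisfies $|\bar\xi|<1$. Since $m(i0)=i$, we have $\bar\xi(0)=\xi_0$.

Take the imaginary part of Eq. (A7) at $\eta=N^{-3/4}$. By Eq. (A6), the Poisson smoothing of $\xi-\bar\xi$ is $O(N^{-1/9})$ on $[-1,1]$. Smoothing changes the integral of a bounded function over a subinterval by $O(\eta\ln N)$. Hence the average of $\xi-\bar\xi$ is $O(N^{-1/13})$ on every cell in $[-1,1]$ of length comparable to $N^{-2/3}$.

Let $\omega\to0$ with $\omega\ge cN^{-1/2}$. The cell estimate and $|\xi_0|<1$ imply that the inner intervals have length $O(N^{-2/3})$, and that $\xi_{\rm in}(\omega\,\cdot)$ converges weakly to $\xi_*$.

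In the exponent of Eq. (A2), replacing $\xi_{\rm in}$ by $\xi\mathbf 1_{[-\omega,\omega]}$ costs $O(N^{-1/6})$. Replacing $\xi$ by $\bar\xi$ then costs $o(1)$. Indeed, within $[-1,1]$ the kernels have mass $O(\ln N)$ and relative variation $O(N^{-1/6})$ across cells. When a variable lies outside $[-1,1]$, the kernels are bounded and weak convergence suffices.

Since $\bar\xi$ is Lipschitz near zero, the exponent equals $(2\xi_0-\xi_0^2)\ln(1/\omega)$ plus a constant plus $o(1)$. The prefactor is asymptotic to $2\xi_0\omega/U$. Thus $R=[R_U+o(1)]\,\omega^\alpha$, with $R_U>0$ depending only on $U$.

Finally, take $\omega=t_N/s$, where $s<1/2$ is a continuity point of $S_*$. Equations (A3) and (A4) give
$$
S(t_N)/t_N^\alpha=R_Uc_*\,e^{O(s)}+o(1).
$$
Letting $s\to0$ proves Lemma 2(a), with $c_U=R_Uc_*$.

### 4. Distribution of the detuning

Equations (9) and (A7) imply
$$
D=-\frac1\pi\int_0^\infty\ln\left|\frac{1+Um_N(i\eta)/2}{1-Um_N(i\eta)/2}\right|d\eta .
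$$
We work on $\mathcal G_N$. Since $|\xi|\le1$, the range $\eta<N^{-3/4}$ contributes $O(N^{-3/4}\ln N)$.

In the remaining range, we expand around $m(i\eta)=i\mu(\eta)$, where $\mu$ is real and the integrand vanishes. For $\eta\ge1$, Cauchy's formula on a contour around $[-3,3]$ and Eq. (A6) give $|m_N-m|\le CN^{-1/2+\delta}/\eta$. Together with Eq. (A6), this shows that the quadratic remainder integrates to $O(N^{-1+2\delta}\ln N)$. Hence
$$
D=\langle1|f_N(G)|1\rangle+o(N^{-1/2}),\qquad f_N(x)=-\frac U\pi\int_{N^{-3/4}}^\infty\frac{x}{x^2+\eta^2}\,\frac{d\eta}{1+U^2\mu(\eta)^2/4}.
$$

The functions $f_N$ are odd, are bounded by $|U|/2$, and have total variation $O(\ln N)$ on $[-3,3]$. They converge pointwise to a function $f$ that vanishes only at zero. The eigenvalues $\lambda_j$ of $G$ therefore satisfy
$$
\frac1N\sum_jf_N(\lambda_j)=o(N^{-1/2}),\qquad\frac1N\sum_jf_N(\lambda_j)^2\to\langle f^2\rangle_{\rm sc}>0,
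$$
where the last average is over the semicircle law.

The eigenvector weights on site $1$ are distributed as $u_j/\sum_iu_i$, with independent $\chi^2_\beta$ variables $u_j$ that are independent of the eigenvalues. Conditionally on the eigenvalues, the Lindeberg central limit theorem gives $\sqrt ND\to\sigma_DZ$, with $\sigma_D^2=(2/\beta)\langle f^2\rangle_{\rm sc}$. This proves Lemma 2(b).
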